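# The Price of Multiplicity for Bounded-Score Change-Point Detectors under Dynamic Huber Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust online detector can be built by monitoring $K$ bounded scores and subtracting a contamination budget from each. Its delay is of order at most $L+\log K$, where $L=\log(T/\alpha)$, $T$ bounds the change time and $\alpha$ is the false-alarm probability. This paper determines how far any detector can improve on that bound.

The baseline is known, the contamination level and a margin around the detectability boundary are fixed, and the post-change laws lie within Kullback–Leibler divergence $B\ge1$ of the baseline. Suppose that $e^d$ scores are needed to separate these laws from the baseline just below the boundary. Under history-adaptive contamination, every detector then has delay of order at least $L+d/B$. Under independent time-varying contamination, and for $L\ge\log d$, every detector has delay of order at least $L+\sqrt{Ld/B}$. Both bounds hold for every such class, on any sample space.

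For contamination levels up to $1/5$, a specified margin, $B\ge2$ and $L\ge\log d$, symmetric univariate location families attain both bounds, and every intermediate order up to $L+d$. Thus, for fixed $B$, independence can reduce the multiplicity cost to a geometric mean and no further, while a history-adaptive contaminant forces the full cost.

**Keywords:** online change-point detection; Huber contamination; bounded scores; multiplicity; minimax lower bound; detection delay.

## 1. Introduction

Online change-point detection seeks a short delay subject to a limit on false alarms. In the dynamic Huber model [1], [2], a fraction $\varepsilon$ of each observation's law is arbitrary and may vary with time.

Naji [3] monitors location and scale in this model through a finite bank of bounded scores. His delay theorem applies when some score, rescaled to $[0,1]$, has a mean shift exceeding $\rho=\varepsilon/(1-\varepsilon)$. The sufficient window grows with the logarithm of the number of configurations, and his simulations lose power when the tuning grid is enlarged. His guarantees assume independent observations and exclude a contaminant that reacts to the past.

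### 1.1 Research gap

The term $\log K$ comes from a union bound, so it could be an artefact of the method. Without contamination, quadratic statistics often replace a dimension by its square root. Two questions follow. How much of the multiplicity cost must every robust detector pay? Does the answer depend on the independence assumption? The lower bounds in Table 1 concern particular classes of changes or restricted algorithms, and do not answer these questions.

**Table 1.** Position of the present results.

| Work | Alternatives | Scope of lower bounds |
|---|---|---|
| Naji [3] | Location and scale | None |
| Tang et al. [2] | Mean changes | All detectors |
| Huber [4]; Vallinayagam et al. [5] | One law | All tests |
| Canonne et al. [6] | Gaussian means | All tests |
| Feldman [7] | Any class | Statistical-query algorithms |
| This paper | Any class of finite divergence radius | All detectors |

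### 1.2 Contributions

With the notation and assumptions of the abstract, the results are as follows.

1. Under history-adaptive contamination, the delay is of order at least $L+d/B$ (Theorem 1). For fixed $B$, a bank of bounded scores therefore matches any detector up to a constant factor, at any fixed smaller contamination level.
2. Under independent contamination, the delay is of order at least $L+\sqrt{Ld/B}$ when $L\ge\log d$ (Theorem 2).
3. Both bounds are sharp simultaneously in $L$, $d$ and $B$, for $\varepsilon\le1/5$, margin $\rho/8$, $B\ge2$ and $L\ge\log d$ (Theorem 3). The examples are finite sets of location shifts of a symmetric density.

## 2. Materials and Method

### 2.1 Review of related literature

**Robust testing and monitoring.** Huber [4] solved the robust test between two laws, and Vallinayagam, Pensia and Jog [5] compare its sample complexity across contamination models. Saha and Ramdas construct sequential tests that remain valid under history-dependent contamination [8], and study asymptotic optimality at each fixed alternative [9]. Tang et al. [2] give nearly matching delay bounds for univariate mean changes and also treat multivariate means.

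**Adaptive adversaries.** Canonne et al. [6] separate oblivious from fully adaptive contamination in Gaussian mean testing, at vanishing contamination levels. Blanc and Valiant [10] show that the two are equivalent up to a polynomial in the sample size and the logarithm of the domain size.

**Ideas used in the proofs.** The channel number defined below is essentially the cover size in Feldman's theory of statistical queries [7], and the minimax step in Lemma 2 is his. The disjoint-window argument follows Lai [11]. The choice of a stable prior in Theorem 2 is a variant of correlation rounding [12], [10]. Lemma 3 belongs to the line of results that begins with Bourgain's appendix to [13] and was sharpened by Keevash et al. [14]; a direct proof is included. Rare observations that reveal a parameter were used in robust learning by Ben-David et al. [15]. The form $L+\sqrt{Ld}$ is familiar from uncontaminated high-confidence testing [16].

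### 2.2 Model and problem formulation

Let $P$ be a known baseline on a measurable space $\mathcal X$. Let $\mathcal Q$ be a nonempty class of post-change laws satisfying

$$\mathrm{KL}(Q\|P)\le B\quad\text{for all }Q\in\mathcal Q,\qquad B\ge1. \tag{1}$$

The inlier law $F_t$ equals $P$ for $t\le\tau$ and some $Q\in\mathcal Q$ for $t>\tau$. Fix $0<\varepsilon<1/2$ and put $\rho=\varepsilon/(1-\varepsilon)$.

In the **independent model** of [3], the observations $X_t$ are independent with laws $(1-\varepsilon)F_t+\varepsilon H_t$, where the $H_t$ are arbitrary. In the **history-adaptive model**, this is the conditional law of $X_t$ given the past, and $H_t$ may depend on $X_1,\dots,X_{t-1}$. A law is thus admissible at time $t$ exactly when it dominates $(1-\varepsilon)F_t$.

**Delay.** Fix $0<\alpha\le1/4$ and an integer $T\ge1$, and let $L=\log(T/\alpha)>1$. A possibly randomized stopping time $\hat t$ *has delay* $h$ if, for every contamination,

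$$\Pr(\hat t<\infty)\le\alpha\ \text{ when }\tau=\infty,\qquad \Pr(\hat t\le\tau+h)\ge\tfrac34\ \text{ when }0\le\tau<T,\ Q\in\mathcal Q.$$

Let $D_{\rm ind}\le D_{\rm ad}$ be the smallest achievable integer delays in the two models.

**Channel number.** A *score* is a measurable function $f:\mathcal X\to[0,1]$. Write $Qf=\int f\,dQ$ and $\Delta_Q(f)=Qf-Pf$. For $s>0$, let $K(s)$ be the least number of scores $f_1,\dots,f_K$ such that

$$\max_k\Delta_Q(f_k)\ge s\quad\text{for every }Q\in\mathcal Q, \tag{2}$$

with $K(s)=\infty$ if no finite bank suffices. A score $Z\in[-1,1]$ of [3] corresponds to the pair $(1\pm Z)/2$. Fix a margin $0<\eta<\rho$. Constants $c,C>0$ depend only on $\varepsilon$ and $\eta$.

**Masking.** Suppose a measure $S$ has $P$-density $\sigma$ and $w=\int(1-\sigma)_+\,dP\le\rho$. Let $H[S]$ be the probability law with $P$-density $\{(1-\sigma)_++\rho-w\}/\rho$. Then

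$$(1-\varepsilon)S+\varepsilon H[S]\ge(1-\varepsilon)P. \tag{3}$$

When $S$ is a probability law, $w=\mathrm{TV}(S,P)$.

## 3. Results and Discussion

### 3.1 The bounded-score monitor

The benchmark is the argument of [3], with martingale concentration in place of independence.

**Proposition 1 (multiplicity bound).** If $K=K(\rho+\eta)$ is finite, then $D_{\rm ad}\le\lceil8\eta^{-2}(L+\log K)\rceil$.

**Proof.** Let $h$ be the stated integer, and take a bank satisfying (2) with $s=\rho+\eta$. At times $h\le t<T+h$, stop if the average of some $f_k$ over the last $h$ observations exceeds $(1-\varepsilon)Pf_k+\varepsilon+\eta/4$.

Before a change, every conditional score mean is at least $\eta/4$ below its threshold. After a change, one fixed score has all its conditional means at least $\eta/4$ above its threshold. By the Azuma–Hoeffding inequality, the false-alarm probability is at most $TKe^{-h\eta^2/8}\le\alpha$. The probability of no alarm by time $\tau+h$ is at most $e^{-h\eta^2/8}\le1/4$. ∎

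### 3.2 Reduction to one window

**Lemma 1 (window test).** Suppose a detector has delay $h$ in the independent model. Then there is a test $\phi:\mathcal X^h\to[0,1]$ with:

- mean at least $1/2$ under every admissible product law with inlier $Q\in\mathcal Q$;
- mean at most $he^{-L}$ under every admissible product law with inlier $P$.

Consequently, $D_{\rm ind}\ge L/\log(2/\varepsilon)$.

**Proof.** Suppose there is no such test. We construct a no-change product law on the windows $(jh,(j+1)h]$, for $0\le j<\lceil T/h\rceil$, in order.

Once the earlier marginals are fixed, let $\phi_j(x)$ be the probability of stopping in window $j$ when that window contains $x$. The probability of stopping earlier is at most $\alpha$. The delay guarantee at $\tau=jh$ therefore shows that $\phi_j$ has the first property. It must fail the second, so some admissible no-change marginals on this window give it mean greater than $he^{-L}$. Choose these marginals and continue. The total false-alarm probability exceeds $(T/h)he^{-L}=\alpha$, a contradiction.

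Finally, $((1-\varepsilon)P+\varepsilon Q)^{\otimes h}\ge\varepsilon^hQ^{\otimes h}$. Hence $\varepsilon^h/2\le he^{-L}$, and the last claim follows from $2h\le2^h$. ∎

The last claim is an analogue of [2, Theorem 1(e)].

### 3.3 A hard prior

For a finitely supported prior $\nu$ on $\mathcal Q$, write $M_\nu=\sum_Q\nu(Q)Q$ and let $m_\nu$ be its $P$-density. Put $\kappa=\eta/4$.

**Lemma 2 (maskable mixtures).** There is $d_0=d_0(\eta)\ge1$ with the following property. Suppose $\log K(\rho-\eta)\ge d\ge\max(d_0,B)$, and let $R=\kappa d/4$. Then some finitely supported prior $\pi$ satisfies

$$\mathrm{KL}(\nu\|\pi)\le R\quad\Longrightarrow\quad\mathrm{TV}(M_\nu,P)\le\rho-2\kappa. \tag{4}$$

**Proof.** Let $s=\rho-\eta$ and $n=\lceil e^d\rceil-1\ge e^d/2$. No $n$ scores satisfy (2). The scores form a weak-* compact subset of $L^\infty(P)$, on which each $\Delta_Q$ is continuous. By the finite intersection property, no $n$ scores satisfy (2) for some finite subclass $\mathcal Q_0$.

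Let $S_f=\{Q\in\mathcal Q_0:\Delta_Q(f)\ge s+\kappa\}$. There are finitely many such sets. Let $\pi$ attain $\delta=\min_\pi\max_f\pi(S_f)$. By the minimax theorem, there is a finitely supported random score $f$ with $\Pr(Q\in S_f)\ge\delta$ for every $Q\in\mathcal Q_0$.

Draw independent copies $f_1,\dots,f_n$, and put $\zeta(u)=\min\{1,(u-s)_+/\kappa\}$. In every realization, some $Q$ has $\zeta(\Delta_Q(f_k))=0$ for all $k$, although $E\zeta(\Delta_Q(f))\ge\delta$. Symmetrization and the contraction inequality, with independent uniform signs $\sigma_k$, therefore give

$$\delta\le\frac{2}{\kappa n}E\max_{Q\in\mathcal Q_0}QZ,\qquad Z=\sum_{k\le n}\sigma_k(f_k-Pf_k).$$

For $\beta>0$, the variational formula for divergence gives $QZ\le(B+\log Pe^{\beta Z})/\beta$. Jensen's inequality gives $E\log Pe^{\beta Z}\le n\beta^2/2$. Optimizing over $\beta$,

$$\delta\le\frac2\kappa\sqrt{\frac{2B}n}\le\frac{4\sqrt d}{\kappa}e^{-d/2}=:\bar\delta.$$

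Now let $\mathrm{KL}(\nu\|\pi)\le R$ and $f=1\{m_\nu>1\}$. Data processing gives $\nu(S_f)\le(R+\log2)/\log(1/\bar\delta)$, which is at most $\kappa$ when $d_0$ is large enough. Hence

$$\mathrm{TV}(M_\nu,P)=\sum_Q\nu(Q)\Delta_Q(f)\le s+\kappa+\nu(S_f)\le\rho-2\kappa.\qquad∎$$

If $d<\max(d_0,B)$, then $d/B\le d_0$, and Theorems 1 and 2 below follow from Lemma 1. Their proofs may therefore use Lemma 2.

### 3.4 Delay lower bound: history-adaptive contamination

**Theorem 1.** Assume (1) and $\log K(\rho-\eta)\ge d>0$. Then

$$D_{\rm ad}\ge c\,(L+d/B).$$

**Proof.** Draw $Q\sim\pi$ and take $\tau=0$. Define the process recursively. Let $\pi_t$ be the posterior of $Q$ given $X_1,\dots,X_t$. Use the contaminant $H_{t+1}=H[M_{\pi_t}]$ if $\mathrm{KL}(\pi_t\|\pi)\le R$, and $H_{t+1}=P$ otherwise. This is well defined by (4), and is an admissible strategy for each $Q$.

Let $\sigma$ be the first time at which $\mathrm{KL}(\pi_t\|\pi)>R$. With $Q$ averaged out, the conditional law of $X_{t+1}$ is $(1-\varepsilon)M_{\pi_t}+\varepsilon H_{t+1}$. By (3), it dominates $(1-\varepsilon)P$ for $t<\sigma$. The averaged process therefore agrees through time $\sigma$ with an admissible no-change process, namely the one that switches to $P$ afterwards.

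By convexity, $(1-\varepsilon)Q+\varepsilon H_{t+1}$ has divergence at most $B$ from $(1-\varepsilon)P+\varepsilon H_{t+1}$, and the latter law depends only on the past. The chain rule gives

$$E\,\mathrm{KL}(\pi_h\|\pi)=I(Q;X_1,\dots,X_h)\le hB.$$

The process $\mathrm{KL}(\pi_t\|\pi)$ is a nonnegative submartingale, so Doob's inequality gives $\Pr(\sigma\le h)\le hB/R$. A detector with delay $h$ must thus satisfy $3/4\le\alpha+hB/R$. Hence $h\ge\kappa d/(8B)$, and Lemma 1 supplies the term $L$. ∎

**Corollary 1 (universality of score banks).** Assume (1) and $0<\varepsilon'<\varepsilon$. If some detector has delay $h$ under history-adaptive contamination at level $\varepsilon$, then a monitor of the form in Proposition 1 has delay at most $C(\varepsilon,\varepsilon')Bh$ at level $\varepsilon'$.

**Proof.** Let $\rho'=\varepsilon'/(1-\varepsilon')$ and $\eta=(\rho-\rho')/2$. Theorem 1 bounds $L+\log K(\rho'+\eta)$ by $CBh$. Apply Proposition 1 at level $\varepsilon'$. ∎

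### 3.5 Delay lower bound: independent contamination

An independent contaminant cannot follow the posterior. It can, however, force any $r$ prescribed observations with probability $\varepsilon^r$. A valid test must therefore remain unlikely to reject after a few coordinates are fixed. The next lemma limits the power of such a test.

On a product probability space $(\Omega^h,\lambda^{\otimes h})$, let $E_i$ average over coordinate $i$, and put $\mathrm{Inf}(\psi)=\sum_i\|\psi-E_i\psi\|_2^2$.

**Lemma 3 (restrictions and influence).** Let $r\ge0$ be an integer and $\phi:\Omega^h\to[0,1]$. Suppose $E[\phi\mid z_J]\le\omega$ for every $J$ with $|J|\le r$ and every $z_J$. If $\|\psi\|_2=1$, then

$$E[\phi\psi^2]\le2\cdot4^r\sqrt\omega+\frac{2\,\mathrm{Inf}(\psi)}{r+1}.$$

**Proof.** Take the orthogonal Hoeffding decomposition $\psi=\sum_S\psi_S$, where $\psi_S$ depends only on the coordinates in $S$ and is centred in each of them. Let $g=\sum_{|S|\le r}\psi_S$. Since $\mathrm{Inf}(\psi)=\sum_S|S|\,\|\psi_S\|_2^2$, we have $\|\psi-g\|_2^2\le\mathrm{Inf}(\psi)/(r+1)$. It suffices to show that $E[\phi g^2]\le4^r\sqrt\omega$.

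Below, $S$ and $S'$ have size at most $r$. Write

$$g^2=\sum_{|J|\le r}\Psi_J,\qquad\Psi_J=\sum_{S\cap S'=J}\psi_S\psi_{S'}.$$

Fix $z_J$ and put $a_S=E[\psi_S^2\mid z_J]$. In each summand of $\Psi_J$, the two factors now depend on disjoint coordinates. Their product lies in the Hoeffding component indexed by $S\triangle S'$ and has squared norm $a_Sa_{S'}$. At most $4^r$ pairs contribute to each component. Therefore

$$E[\Psi_J^2\mid z_J]\le4^r\Big(\sum_{S\supseteq J}a_S\Big)^2.$$

By Cauchy–Schwarz, $E[\phi\Psi_J\mid z_J]\le2^r\sqrt\omega\sum_{S\supseteq J}a_S$. Integrate over $z_J$ and sum over $J$. Each $S$ has at most $2^r$ subsets and $\sum_S\|\psi_S\|_2^2\le1$, which gives the claim. ∎

**Theorem 2 (geometric-mean bound).** Assume (1), $\log K(\rho-\eta)\ge d>0$ and $L\ge\log d$. Then

$$D_{\rm ind}\ge c\,\big(L+\sqrt{Ld/B}\,\big).$$

**Proof.** Let a detector have delay $h$, and let $\phi$ be the test from Lemma 1.

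*Step 1: a stable prior.* Put $A(\nu)=\int\sqrt{m_\nu}\,dP\in[0,1]$. Let $\nu^*$ minimize $A(\nu)+\mathrm{KL}(\nu\|\pi)/R$ over priors on the support of $\pi$, and write $M=M_{\nu^*}$ and $m=m_{\nu^*}$. Comparison with $\nu=\pi$ gives $\mathrm{KL}(\nu^*\|\pi)\le R$. Hence $\mathrm{TV}(M,P)\le\rho-2\kappa$.

Draw $Q\sim\nu^*$. For any observation $O$ with posterior $\nu_O$, we have $E\,\mathrm{KL}(\nu_O\|\pi)=\mathrm{KL}(\nu^*\|\pi)+I(Q;O)$. Minimality therefore gives $A(\nu^*)-EA(\nu_O)\le I(Q;O)/R$. Write $m_O=m_{\nu_O}$. Since $Em_O=m$ pointwise,

$$E(\sqrt{m_O}-\sqrt m)^2=2\sqrt m\,(\sqrt m-E\sqrt{m_O}),$$

and the last factor is nonnegative. It follows that

$$E\int_{\{m\le1/\kappa\}}(\sqrt{m_O}-\sqrt m)^2\,dP\le\frac{2\,I(Q;O)}{\sqrt\kappa\,R}. \tag{5}$$

*Step 2: drawing the uncontrolled observations in advance.* Inequality (5) says nothing about the region where $m$ is large. We separate that region so that the contaminant can supply it.

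Let $\gamma=(1-\kappa)1\{m\le1/\kappa\}$ and $\Omega=\mathcal X\cup\{\star\}$. For a law $F$ on $\mathcal X$, define

$$\bar F=\gamma\cdot F+(1-F\gamma)\delta_\star,\qquad V_F=\frac{(1-\gamma)\cdot F}{1-F\gamma},$$

where $\gamma\cdot F$ has $F$-density $\gamma$. Note that $1-F\gamma\ge\kappa$.

Given $Q$, draw independently $Y_1,\dots,Y_h\sim V_Q$ and $Z_1,\dots,Z_h\sim\bar Q$. Replacing $Z_t$ by $Y_t$ whenever $Z_t=\star$ produces a sample from $Q^{\otimes h}$.

Let $q=dQ/dP$. Since $V_Q\le Q/\kappa$ and $Q(\log q)_+\le B+1$,

$$\mathrm{KL}(V_Q\|P)\le\log(1/\kappa)+(B+1)/\kappa\le3B/\kappa.$$

Also $\mathrm{KL}(\bar Q\|\bar P)\le B$ by data processing. Thus

$$I(Q;Y,Z)\le4hB/\kappa. \tag{6}$$

*Step 3: bounding the influence.* Set $\lambda=\bar M$. Given $Y=y$, the vector $Z$ has a density $\psi_y^2$ with respect to $\lambda^{\otimes h}$, where $\psi_y\ge0$.

Let $M_i$, with density $m_i$, be the posterior mixture given $(Y,Z_{-i})$. The conditional law of $Z_i$ given these variables is $\bar M_i$. Write $\mathrm{hel}^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$. Because $E_i$ is an orthogonal projection,

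$$\|\psi_y-E_i\psi_y\|_2^2\le\big\|\psi_y-(E_i\psi_y^2)^{1/2}\big\|_2^2=E[\mathrm{hel}^2(\bar M_i,\bar M)\mid Y=y].$$

The contribution of $\mathcal X$ to this Hellinger distance is $e_i=\int\gamma(\sqrt{m_i}-\sqrt m)^2dP$. By Cauchy–Schwarz, $|M_i\gamma-M\gamma|\le2\sqrt{e_i}$. Both laws give $\star$ mass at least $\kappa$, so $\star$ contributes at most $e_i/\kappa$. Hence $\mathrm{hel}^2(\bar M_i,\bar M)\le2e_i/\kappa$. Summing over $i$ and using (5) and (6),

$$E\,\mathrm{Inf}(\psi_Y)\le\Lambda:=64\,\kappa^{-7/2}h^2B/d. \tag{7}$$

*Step 4: bounding the restrictions.* Since $P\{m>1/\kappa\}\le\kappa$,

$$\int(1-\gamma m)_+\,dP\le\mathrm{TV}(M,P)+2\kappa\le\rho.$$

Thus $H^*=H[\gamma\cdot M]$ is defined. Given $y$ and $z$, replace each $\star$ by the corresponding $y_t$. Then replace each coordinate independently, with probability $\varepsilon$, by a draw from $H^*$. Let $\phi_y(z)$ be the mean of $\phi$ on the resulting vector.

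Applied to $(Y,Z)$, this operation produces the admissible alternative $((1-\varepsilon)Q+\varepsilon H^*)^{\otimes h}$, conditionally on $Q$. Therefore

$$E\int\phi_Y\psi_Y^2\,d\lambda^{\otimes h}\ge\tfrac12. \tag{8}$$

Now fix $y$, $J$ and $z_J$, and draw the other coordinates of $z$ from $\lambda$. The operation produces a product law with marginals $N_1,\dots,N_h$. For $t\notin J$, (3) gives

$$N_t\ge(1-\varepsilon)\gamma\cdot M+\varepsilon H^*\ge(1-\varepsilon)P.$$

For $t\in J$, replace $N_t$ by $(1-\varepsilon)P+\varepsilon N_t$. This gives an admissible no-change product law that dominates $\varepsilon^{|J|}\bigotimes_tN_t$. By Lemma 1,

$$E[\phi_y\mid z_J]\le\varepsilon^{-|J|}he^{-L}.$$

*Step 5: conclusion.* Apply Lemma 3 with $r=\lfloor8\Lambda\rfloor$ and $\omega=\varepsilon^{-r}he^{-L}$, and average over $Y$. By (7) and (8), $1/2\le2\cdot4^r\sqrt\omega+1/4$. Rearranging,

$$L\le\log(64h)+8\Lambda\log(16/\varepsilon)=\log(64h)+Ch^2B/d.$$

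If $\log(64h)\le3L/4$, then $h^2\ge Ld/(4CB)$. Otherwise,

$$64h>e^{3L/4}\ge\sqrt{Le^L}\ge\sqrt{Ld/B}.$$

Lemma 1 again supplies the term $L$. ∎

### 3.6 Attainment by symmetric location families

**Theorem 3 (every intermediate order occurs).** Let $\varepsilon\le1/5$, $\eta=\rho/8$, $d\ge64$, $B\ge2$ and $L\ge\log d$. Let $h$ be a real number with

$$\max\{L,\sqrt{Ld/B}\}\le h\le L+d.$$

There is a law $P$ on $\mathbb R$ with a symmetric positive density and finite moments of all orders, and a finite class $\mathcal Q$ of translates of $P$ satisfying (1), such that

$$d/75\le\log K(\rho-\eta)\le\log K(\rho+\eta)\le3d,\qquad ch\le D_{\rm ind}\le Ch.$$

If also $h\ge d/B$, then $D_{\rm ad}\le Ch$.

The example has many cells, and the change depletes an unknown part of each. Rare observations identify the depleted part of one cell. The contaminant can refill most of the cells, but in the independent model it must choose them without knowing which will be identified.

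**The discrete model.** Set

$$a=3\rho\le\tfrac34,\qquad p=\frac{\rho}{32h},\qquad N=64+\lfloor\min(d,Bh)\rfloor,\qquad k=\lceil d/N\rceil.$$

Then $h>4$, $d\le kN\le3d$ and $kL\le2L+dL/(Bh)\le3h$. A symbol consists of a label and digits in $\mathbb Z_4$. The baseline $P^\circ$ generates two kinds.

- With probability $1-p$, the symbol is *ordinary*. Its label $(j,i)$ is uniform on $\{1,\dots,k\}\times\{0,1\}^N$. It has one digit, with probabilities $(1+a,1,1-a,1)/4$ on $0,1,2,3$.
- With probability $p$, the symbol is a *pointer*. Its label $j$ is uniform on $\{1,\dots,k\}$. It has $N$ digits, drawn from the equal mixture of the zero string and the uniform law.

For $u=(u_1,\dots,u_k)\in(\{0,1\}^N)^k$, put $\chi_i(u_j)=(-1)^{i\cdot u_j}$. The law $Q_u^\circ$ is obtained by adding $\chi_i(u_j)$ to the digit of an ordinary symbol labelled $(j,i)$, and adding $u_j$ to the digits of a pointer labelled $j$.

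The likelihood ratio is at most $4$ on ordinary symbols and at most $5^N$ on pointers. Since $pN\le(16+B)/128$,

$$\mathrm{KL}(Q_u^\circ\|P^\circ)\le\log4+pN\log5\le B-\tfrac14. \tag{9}$$

**Lemma 4 (embedding in a location family).** For every $\xi>0$, there is a map $\Phi$ from $\mathbb R$ to the symbols and a Markov kernel $\Gamma$ sending each symbol into its $\Phi$-preimage, with the following properties. The law $P=\Gamma P^\circ$ has a symmetric positive density and finite moments of all orders. It has translates $Q_u$ with

$$\mathrm{TV}(Q_u,\Gamma Q_u^\circ)\le\xi,\qquad\mathrm{KL}(Q_u\|P)\le\mathrm{KL}(Q_u^\circ\|P^\circ)+\xi.$$

**Proof.** Let $U$ be the standard Laplace law. Partition $\mathbb R$ into symmetric sets $I_\ell$ of positive measure, one for each label $\ell$, each a union of at most two intervals. Number all digit positions of all labels by distinct positive integers $r$. Let $\theta_r(u)\in\{-1,0,1\}$ be the amount that $Q_u^\circ$ adds at position $r$.

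Let $W$ be a large multiple of $4$. For $x\in I_\ell$, let $\Phi(x)$ have label $\ell$, and let its digit at position $r$ be the integer nearest to $W^rx$, modulo $4$. By the Riemann–Lebesgue lemma, the vector $(W^rx\bmod4)_r$ converges to the uniform law under $U(\cdot\mid I_\ell)$ as $W\to\infty$. Hence $U\{\Phi=s\}$ tends to a positive limit depending only on the label of $s$.

Set $\Gamma(s)=U(\cdot\mid\Phi=s)$. Almost everywhere, replacing $x$ by $-x$ preserves the label and negates the digits. The law $P^\circ$ is invariant under this operation, so $P$ is symmetric.

Let $Q_u$ be the translate of $P$ by $\mu_u=\sum_r\theta_r(u)W^{-r}$. Then $\mu_u\to0$, and $W^r\mu_u=\theta_r(u)+O(1/W)$ modulo $4$. Outside a set of $U$-measure $o(1)$, the symbol $\Phi(x-\mu_u)$ is therefore $\Phi(x)$ with the digit shifts subtracted.

It follows that the ratio of the densities of $Q_u$ and $\Gamma Q_u^\circ$ tends to $1$ in $U$-probability. These densities, and that of $P$, lie between positive constant multiples of the Laplace density, uniformly for large $W$. This gives the moment claim, and bounded convergence gives both inequalities. ∎

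Take $\xi=\varepsilon p/(100kN)$ and read each observation through $\Phi$. For $b\in\{0,1\}^N$, let $A_j(b)$ be the set of ordinary symbols with a label $(j,i)$ and a digit in $\{0,-\chi_i(b)\}$.

**Algorithm 1. Pointer-guided monitor with half-window $n$**

1. At each time $2n\le t<T+2n$, split the last $2n$ observations into two consecutive halves.
2. For each pointer $(j,b)$ in the first half with $b\in\{0,1\}^N$, count the second-half observations in $A_j(b)$.
3. Stop if some count is below $n\{(1-\varepsilon)P(A_j(b))-\varepsilon/(10k)\}$.

**Proof of Theorem 3.** Condition (1) follows from (9) and Lemma 4.

*Channel numbers.* Adding a sign $\chi$ to an ordinary digit changes its four probabilities by $(a/4)(-1,\chi,1,-\chi)$. Therefore

$$P^\circ(A_j(u_j))-Q_u^\circ(A_j(u_j))=(1-p)\frac{3\rho}{2k}. \tag{10}$$

The indicator of the complement of $\bigcup_jA_j(u_j)$ has margin at least $(1-p)3\rho/2-\xi\ge9\rho/8$ under $Q_u$. Thus $K(\rho+\eta)\le2^{kN}\le e^{3d}$.

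Conversely, take any score $f$, and let $f^\circ$ be its $\Gamma$-average on symbols. Put $v_j(i)=f^\circ(j,i,1)-f^\circ(j,i,3)$ and $\hat v_j(b)=2^{-N}\sum_iv_j(i)\chi_i(b)\in[-1,1]$. Since $p+\xi\le\rho/16$,

$$\Delta_{Q_u}(f)\le\frac\rho{16}+\frac{3\rho}4\Big(1+\frac1k\sum_j\hat v_j(u_j)\Big).$$

A margin of $7\rho/8$ requires the average of the $\hat v_j(u_j)$ to be at least $1/12$. At least $k/24$ of them must then be at least $1/24$. By Parseval's identity, each $\hat v_j$ reaches $1/24$ at no more than $576$ arguments. One score therefore serves a proportion of the $u$'s that is at most

$$2^k(576\cdot2^{-N})^{k/24}\le2^{-kN/50},$$

where $N\ge64$ was used. Hence $\log K(\rho-\eta)\ge d/75$.

*False alarms.* Take $n=\lceil C_0h\rceil$. Since $kL\le3h$ and $h\le L+d\le2e^L$, a sufficiently large $C_0=C_0(\varepsilon)$ ensures

$$n\ge50/p,\qquad n\ge200\,\varepsilon^{-2}k(L+\log n). \tag{11}$$

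Suppose there is no change, in either model. Given the past up to the end of the first half, each count stochastically dominates a binomial variable with mean $n(1-\varepsilon)P(A_j(b))\le n/k$. By the Chernoff bound, it falls below its threshold with probability at most $e^{-n\varepsilon^2/(200k)}$. There are at most $Tn$ counts, so (11) bounds the false-alarm probability by $\alpha$.

*Detection.* In the independent model, consider time $\tau+2n$ under $Q_u$. Let $\bar H$ be the average contaminating law over the second half. Call cell $j$ *exposed* if $\bar H(A_j(u_j))\le5/(4k)$. The sets $A_j(u_j)$ are disjoint, so at least $k/5$ cells are exposed.

Each first-half observation is the pointer $(j,u_j)$ of an exposed cell with probability at least $(1-\varepsilon)(p/10-\xi)\ge p/20$. By (11), such a pointer appears with probability at least $7/8$.

Condition on the first half and take the first such pointer. By (10), its count has mean at most

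$$n\Big\{(1-\varepsilon)P(A_j(u_j))-(1-p)\frac{3\varepsilon}{2k}+\xi+\frac{5\varepsilon}{4k}\Big\}\le n\Big\{(1-\varepsilon)P(A_j(u_j))-\frac{\varepsilon}{5k}\Big\}.$$

Its variance is at most $n/k$. By Chebyshev's inequality, it fails to trigger an alarm with probability at most $100k/(n\varepsilon^2)\le1/(2L)\le1/8$. Thus $D_{\rm ind}\le2n$.

If $h\ge d/B$, then $k=1$. The single cell is then exposed for every contaminant, conditionally on every history. The same calculation, with the martingale variance bound $n$, gives $D_{\rm ad}\le2n$.

*Matching lower bound.* Let $M^\circ$ be $P^\circ$ with its ordinary digits made uniform, and let $M=\Gamma M^\circ$. Then $\mathrm{TV}(M,P)\le a/4<\rho$. By (3), $(1-\varepsilon)M+\varepsilon H[M]$ is an admissible no-change marginal.

Draw $u$ uniformly, and draw $n'\le\min(h,N/2)$ symbols from $Q_u^\circ$. The labels have the same law as under $M^\circ$. Except with probability $n'p+2^{n'-N}$, there are no pointers and the vectors $i$ are linearly independent over $\mathbb F_2$. Given such labels, the signs $\chi_i(u_j)$ are independent and uniform, and hence so are the digits. Therefore

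$$\mathrm{TV}\big(E_uQ_u^{\otimes n'},M^{\otimes n'}\big)\le n'p+2^{-N/2}+n'\xi<\tfrac12.$$

Contaminating both sides by $H[M]$ cannot increase this distance. For $\tau=0$, the average probability of stopping by time $n'$ is thus less than $\alpha+1/2\le3/4$. Hence $D_{\rm ind}\ge\min(h,N/2)\ge\min(h,d/2)$. Together with Lemma 1 and $h\le L+d$, this gives $D_{\rm ind}\ge ch$. ∎

## 4. Discussion

The independence assumption in [3] is unnecessary for a known-baseline score bank, by Proposition 1. It does affect the best possible delay. Take $B=2$ and $h=\sqrt{Ld}$ in Theorem 3, with $\log d\le L\le d$. The resulting location family has $D_{\rm ind}\asymp\sqrt{Ld}$ and $D_{\rm ad}\asymp d$ at the same constant contamination level.

The lower bounds allow the detector to know the baseline, so they also apply when it must be estimated. The upper bounds require a known baseline.

The results have several limits. The general lower and upper bounds use $K(\rho-\eta)$ and $K(\rho+\eta)$ respectively. These can differ greatly for an individual class, although their logarithms have the same order in Theorem 3. The dependence on $\varepsilon$ and $\eta$ is not optimized, and the sharp independent-model bound for $L<\log d$ is not determined.

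The extremal densities oscillate rapidly and depend on $(d,B,h,\varepsilon)$. Regular families can have small channel numbers. For example, Gaussian location–scale alternatives with $\mathrm{TV}(Q,P)\ge s+\eta$ have $K(s)=O(\eta^{-2})$. Indeed, $\{dQ/dP>1\}$ is an interval or the complement of one, and can be rounded outward to a grid of baseline quantiles. With a fixed margin above $\rho$, a suitable bank then already has the optimal order $L$.

## 5. Conclusion

Consider classes of divergence radius at most $B\ge2$ whose log channel numbers at $\rho\pm\rho/8$ are of order $d$. For $\varepsilon\le1/5$ and $L\ge\log d$, the possible orders of the minimax delay are exactly:

- from $L+\sqrt{Ld/B}$ to $L+d$ under independent dynamic Huber contamination;
- from $L+d/B$ to $L+d$ under history-adaptive contamination.

The upper end of both ranges is the guarantee of a bounded-score bank.

## Novelty Statement

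The results claimed as new are the delay bounds of Theorems 1 and 2, in particular the joint dependence $\sqrt{Ld/B}$, and the matching location families of Theorem 3. Proposition 1 is a routine extension of [3]. The sources of the proof techniques are listed in Section 2.1.

## Reproducibility Statement

All results are analytical, and no proof relies on simulation.

## References

[1] M. Li and Y. Yu, "Adversarially robust change point detection," *Advances in Neural Information Processing Systems*, vol. 34, 2021.

[2] E. Y. N. Tang, Y. Chen, M. Li, and Y. Yu, "Online change point detection under heavy-tailedness and contamination," arXiv:2606.09737, 2026.

[3] L. F. Naji, "A robust online location–scale change-point detector under dynamic Huber contamination," 2026.

[4] P. J. Huber, "A robust version of the probability ratio test," *Annals of Mathematical Statistics*, vol. 36, pp. 1753–1758, 1965.

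[5] S. Vallinayagam, A. Pensia, and V. Jog, "On the sample complexity of robust binary hypothesis testing," arXiv:2605.24741, 2026.

[6] C. L. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan, "The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination," arXiv:2307.10273, 2023.

[7] V. Feldman, "A general characterization of the statistical query complexity," in *Proc. COLT*, 2017; arXiv:1608.02198.

[8] A. Saha and A. Ramdas, "Huber-robust likelihood ratio tests for composite nulls and alternatives," arXiv:2408.14015, 2024.

[9] A. Saha and A. Ramdas, "Beyond least-favorable distribution pairs: Asymptotically instance-optimal robust hypothesis testing," arXiv:2611.02130, 2026.

[10] G. Blanc and G. Valiant, "Adaptive and oblivious statistical adversaries are equivalent," arXiv:2410.13548, 2024.

[11] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Transactions on Information Theory*, vol. 44, pp. 2917–2929, 1998.

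[12] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[13] E. Friedgut, with an appendix by J. Bourgain, "Sharp thresholds of graph properties, and the k-SAT problem," *Journal of the American Mathematical Society*, vol. 12, pp. 1017–1054, 1999.

[14] P. Keevash, N. Lifshitz, E. Long, and D. Minzer, "Hypercontractivity for global functions and sharp thresholds," *Journal of the American Mathematical Society*, vol. 37, pp. 245–279, 2024.

[15] S. Ben-David, A. Bie, G. Kamath, and T. Lechner, "Distribution learnability and robustness," *Advances in Neural Information Processing Systems*, vol. 36, 2023.

[16] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price, "Sample-optimal identity testing with high probability," in *Proc. ICALP*, 2018.
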